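\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newcommand{\bF}{\mathbf{F}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Proof of a Lower Bound on the Storage-Retrieval Tradeoff
in Private Information Retrieval Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A private information retrieval (PIR) system lets a user download one of $K$
messages from $N$ servers while no single server learns which one. For
single-round, zero-error systems with arbitrary storage codes, Guo, Zhou, and
Tian gave an explicit lower bound on $(N-m)\alpha+m\beta$ for $m=1,\ldots,N$,
where $\alpha$ and $\beta$ are the storage and download costs per server. Their
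proof builds a family of bounds indexed by constrained arrays of coefficients,
and then verifies that two particular arrays meet the constraints. We prove the
same bound, for all $N,K\geq2$ and all these $m$, without the arrays. The
recursion for three or more messages follows from the chain rule and a single
budget constraint. The two-message case follows from a telescoping sum for a
running maximum, which also puts the bound in a simpler form. The parametrized
family is no longer needed, but we recover it from the same two entropy
inequalities.
\end{abstract}

\section{Introduction}

The download cost of private information retrieval (PIR) \cite{chor} depends on
how much the servers may store. Let $\alpha$ and $\beta$ be the average storage
and download per server, in units of one message. If each of $N$ servers holds
all $K$ messages, the least total download is
$N\beta=\sum_{i=0}^{K-1}N^{-i}$, as shown by Sun and Jafar \cite{SJ}.

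Exact answers are also known for some prescribed forms of storage. Banawan and
Ulukus \cite{BU} settled the case of separately MDS-coded messages, and Attia,
Kumar, and Tandon \cite{AKT} that of uncoded storage. Less is known when the
storage code is arbitrary. A general converse in \cite{AKT} bounds the download
by conditional entropies of the messages given stored contents. Tian \cite{Tian}
bounded the two ends of the tradeoff curve, proving in particular that
$(N-1)\alpha+\beta\geq K$. Tian, Sun, and Chen \cite{TSC} showed that non-linear
codes can outperform linear ones already for $N=K=2$.

Guo, Zhou, and Tian \cite[Theorem 2]{GZT} connected Tian's inequality to the
Sun--Jafar bound by an explicit lower bound on $(N-m)\alpha+m\beta$ for every
$m=1,\ldots,N$. Their proof, the only one we know of, has two stages. The first
mixes entropy inequalities with a doubly indexed array of coefficients, and
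cancels the storage entropies under a system of tail-sum conditions on that
array \cite[Theorem 1]{GZT}. The second supplies one array for $K=2$ and another
for $K\geq3$, and checks their feasibility, using estimates on the root of a
quadratic for the former and an auxiliary recurrence for the latter.

In this work we prove the explicit bound directly, in the same model (one round,
zero error, no collusion). Two short arguments replace both stages.
\begin{enumerate}
\item A weighted recursion: The bounds for $k$ messages can be combined into one
for $k+1$ messages with any weights $0\leq\lambda_j\leq1/j$ that meet one budget
constraint. Spending the budget greedily gives the recursion of \cite{GZT} for
$K\geq3$, and also the cases $m=1$ and $m=N$.
\item A running-maximum argument: For two messages, the terms to be controlled
are bounded through the chord slopes of one sequence. Their running maximum
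therefore has a telescoping bound, and no coefficients have to be found.
\end{enumerate}

The entropy inequalities that we start from are not new, though we prove them in
full. Lemma~\ref{lem:chain} is a form of \cite[Lemma 2]{GZT}, and
Lemma~\ref{lem:chord} is a form of the first inequality in \cite[Lemma 3]{GZT}.
Removing one message at a time goes back to \cite{SJ}. The sequence of steps that
expands the answers by the chain rule, conditions on stored contents, averages
over server orders, and applies privacy and subadditivity appears in
\cite{AKT}; see also \cite[Lemma 2]{Tian}. Our contribution is the way in which
the storage entropies are then eliminated. The code constructions of \cite{GZT}
and its separate bound on $\alpha+m\beta$ for large $m$ are not considered here.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:basic} gives
the two inequalities. The bound is stated and proved in
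Section~\ref{sec:bounds}, and Section~\ref{sec:conclusion} concludes. The
appendices match our formulas with those of \cite{GZT} and derive the
parametrized family.

\section{Problem Formulation}\label{sec:model}

Write $[i:j]=\{i,\ldots,j\}$ and $X_{i:j}=(X_i,\ldots,X_j)$, both empty if
$i>j$. The messages $W_{1:K}$ are independent and uniform on $\mathcal{X}^L$,
and logarithms are to base $|\mathcal{X}|$. Server $n\in[1:N]$ stores a function
$S_n\in\mathcal{S}_n$ of the messages. The user has a random key $\bF$
independent of the messages. To retrieve $W_k$, the user sends server $n$ a
query $Q_n^{[k]}$ determined by $\bF$ and $k$, and receives
\[
A_n^{[k]}=\varphi_n(Q_n^{[k]},S_n)\in\mathcal{Y}^{\ell_n},
\]
where the length $\ell_n$ is determined by the query. A PIR code must be
\emph{correct}: $W_k$ is a function of $(\bF,A_{1:N}^{[k]})$. It must also be
\emph{private}: for each $n$, the distribution of $Q_n^{[k]}$ does not depend
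on $k$.

A pair $(\alpha,\beta)$ is achievable if some code satisfies
$\sum_n\log|\mathcal{S}_n|\leq NL\alpha$ and
$\sum_n\mathbb{E}(\ell_n)\log|\mathcal{Y}|\leq NL\beta$. We use only the
consequences
\begin{equation}\label{eq:costs}
\alpha\geq\frac1{NL}\sum_{n=1}^NH(S_n),\qquad
\beta\geq\frac1{NL}\sum_{n=1}^NH(A_n^{[K]}\mid\bF).
\end{equation}
The quantity to be bounded is
\[
B_N(K,m)\triangleq\inf\{(N-m)\alpha+m\beta:(\alpha,\beta)\text{ achievable}\},
\qquad m\in[1:N].
\]

\section{Two Basic Inequalities}\label{sec:basic}

\subsection{Averaged Entropies}

Fix a code achieving $(\alpha,\beta)$. Let $\pi$ be a uniform random permutation
of the servers, independent of $(\bF,W_{1:K})$, and from now on let $S_n$ and
$A_n^{[k]}$ refer to server $\pi(n)$. For $k\in[1:K]$ put
\[
h_k(X\mid Y)\triangleq\frac1LH(X\mid Y,\bF,\pi,W_{k+1:K}),
\]
so that $k$ messages remain unknown. Under this conditioning, every answer of a
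server is a function of its stored content. We need two further standard facts.
\begin{itemize}
\item \emph{Symmetry:} Permuting the server indices in an expression $h_k(\cdot
\mid\cdot)$ does not change its value. This gives Han's inequality \cite{Han}:
if the $X_i$ are the stored contents, or the answers for one fixed message, then
$h_k(X_{1:n}\mid S_{t+1:N})/n$ is non-increasing in $n\in[1:t]$. Indeed, it is
the average of the first $n$ of the non-increasing increments
$h_k(X_i\mid X_{1:i-1},S_{t+1:N})$.
\item \emph{Privacy:} The value $h_k(A_j^{[k']}\mid S_{j+1:N})$ does not depend
on $k'$. Indeed, $\bF$ is independent of the messages, so for each fixed
labeling of the servers this entropy equals
\[
\frac1L\sum_q\Pr(Q_j^{[k']}=q)\,
H\big(\varphi_j(q,S_j)\mid S_{j+1:N},W_{k+1:K}\big).
\]
\end{itemize}

Our induction is on the quantities
\[
f_k(m)\triangleq h_k(A_{1:m}^{[k]},S_{m+1:N}),\qquad m\in[1:N].
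\]
Correctness gives the first relation below. Subadditivity and \eqref{eq:costs}
give the second:
\begin{equation}\label{eq:ends}
f_1(m)=1,\qquad f_K(m)\leq(N-m)\alpha+m\beta.
\end{equation}

\subsection{The Inequalities}

Fix $k\in[1:K-1]$ and, leaving $k$ out of the notation, write
\[
s_j\triangleq h_k(S_{j+1:N}),\qquad
a_j\triangleq h_k(A_j^{[k]}\mid S_{j+1:N}),\qquad
b_j\triangleq h_k(S_j\mid A_j^{[k]},S_{j+1:N}).
\]
Of the information that server $j$ adds to the later servers, its answer reveals
$a_j$ and withholds $b_j$; that is, $a_j+b_j=s_{j-1}-s_j$. Moreover $s_N=0$, and
$s_0=k$ because all the stored contents together determine the messages.

\begin{lemma}\label{lem:chain}
For $m\in[1:N]$,
\[
f_{k+1}(m)\geq1+s_m+\sum_{j=1}^ma_j=k+1-\sum_{j=1}^mb_j.
\]
\end{lemma}
\begin{proof}
The message $W_{k+1}$ can be decoded from $(A_{1:m}^{[k+1]},S_{m+1:N})$. Hence
\[
f_{k+1}(m)=1+h_k(A_{1:m}^{[k+1]},S_{m+1:N})
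=1+s_m+\sum_{j=1}^mh_k(A_j^{[k+1]}\mid A_{j+1:m}^{[k+1]},S_{m+1:N}).
\]
The $j$-th summand is at least $h_k(A_j^{[k+1]}\mid S_{j+1:N})$, which is $a_j$
by privacy. The second form follows from $\sum_{j=1}^m(a_j+b_j)=k-s_m$.
\end{proof}

\begin{lemma}\label{lem:chord}
For integers $0\leq j<t\leq N$,
\[
\frac{s_j-s_t}{t-j}\geq\frac{f_k(t)-s_t}{t}+b_{j+1}.
\]
\end{lemma}
\begin{proof}
Reveal first the answers of servers $j+1,\ldots,t$ and then their contents:
\[
s_j-s_t=h_k(A_{j+1:t}^{[k]}\mid S_{t+1:N})
+h_k(S_{j+1:t}\mid A_{j+1:t}^{[k]},S_{t+1:N}).
\]
By symmetry and Han's inequality, the first term is at least
$\frac{t-j}{t}h_k(A_{1:t}^{[k]}\mid S_{t+1:N})=\frac{t-j}{t}(f_k(t)-s_t)$.
By the chain rule and further conditioning, the second is at least
$\sum_{i=j+1}^th_k(S_i\mid A_i^{[k]},S_{[j+1:N]\setminus\{i\}})$, and each of
these $t-j$ summands equals $b_{j+1}$ by symmetry.
\end{proof}

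\section{Explicit Lower Bounds}\label{sec:bounds}

\subsection{A Weighted Recursion}

\begin{proposition}\label{prop:weights}
Let $k\in[1:K-1]$ and $m\in[1:N]$. If $0\leq\lambda_j\leq1/j$ for $j\in[1:m]$
and
\begin{equation}\label{eq:budget}
\sum_{j=1}^m(N-j)\lambda_j\leq N-m,
\end{equation}
then $f_{k+1}(m)\geq1+\sum_{j=1}^m\lambda_jf_k(j)$.
\end{proposition}
\begin{proof}
If $m<N$, Han's inequality gives $s_j\leq\frac{N-j}{N-m}s_m$ for $j\leq m$, so
\eqref{eq:budget} implies $\sum_j\lambda_js_j\leq s_m$. This also holds if
$m=N$, where only $\lambda_N$ can be nonzero. By subadditivity and symmetry,
$f_k(j)\leq s_j+ja_j$. Therefore
\[
\sum_{j=1}^m\lambda_jf_k(j)\leq s_m+\sum_{j=1}^ma_j\leq f_{k+1}(m)-1,
\]
where the last step is Lemma~\ref{lem:chain}.
\end{proof}

\subsection{Two Messages}

For $m\in[2:N-1]$, define
\begin{equation}\label{eq:rho}
\rho(m)\triangleq\max_{r\in[1:m-1]}\frac{r+(r+1)+\cdots+(m-1)}{N-r}.
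\end{equation}

\begin{proposition}\label{prop:two}
For $K\geq2$ and $m\in[2:N-1]$, we have $f_2(m)\geq2-\rho(m)/N$.
\end{proposition}
\begin{proof}
Take $k=1$ and set $v_j=(1-s_j)/j$ for $j\in[1:N]$, so that $v_1\geq0$ and
$v_N=1/N$. Since $f_1(t)=1$, Lemma~\ref{lem:chord} with $j=0$ gives $b_1=0$.
For $j\geq1$, substituting $s_i=1-iv_i$ turns it into
\begin{equation}\label{eq:slope}
\frac{b_{j+1}}{j}\leq\frac{v_t-v_j}{t-j},\qquad 1\leq j<t\leq N.
\end{equation}
Let $E_j=\max_{1\leq i\leq j}b_{i+1}/i$ for $j\in[1:N-1]$. Split $[1:N-1]$ into
the maximal intervals on which this running maximum is constant. On such an
interval $[j:t-1]$ its value is $b_{j+1}/j$, so by \eqref{eq:slope} its sum over
the interval is at most $v_t-v_j$. These bounds telescope to
\[
\sum_{j=1}^{N-1}E_j\leq v_N-v_1\leq\frac1N.
\]
Now write $E_j=\delta_1+\cdots+\delta_j$, where all $\delta_r\geq0$. Then
\[
\sum_{j=1}^mb_j\leq\sum_{j=1}^{m-1}jE_j
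=\sum_{r=1}^{m-1}\delta_r\sum_{j=r}^{m-1}j
\leq\rho(m)\sum_{r=1}^{N-1}(N-r)\delta_r
=\rho(m)\sum_{j=1}^{N-1}E_j\leq\frac{\rho(m)}N,
\]
and Lemma~\ref{lem:chain} finishes the proof.
\end{proof}

\subsection{The Bound on $(N-m)\alpha+m\beta$}

For fixed $N$, define $\Gamma(K,m)$ as follows. The boundary values are
\begin{equation}\label{eq:boundary}
\Gamma(1,m)=1,\qquad\Gamma(K,1)=K,\qquad\Gamma(K,N)=\sum_{i=0}^{K-1}N^{-i}.
\end{equation}
For $m\in[2:N-1]$, let $j^*$ be the least $j\in[1:m]$ for which
\[
R(j)\triangleq N-m-\sum_{i=j}^m\frac{N-i}{i}
\]
is non-negative. Since $R(1)<0\leq R(m)$, we have $j^*\in[2:m]$. Set
\begin{equation}\label{eq:Gamma}
\Gamma(K,m)=
\begin{cases}
2-\rho(m)/N,&K=2,\\[1ex]
\displaystyle1+\sum_{j=j^*}^m\frac{\Gamma(K-1,j)}{j}
+\frac{R(j^*)}{N-j^*+1}\,\Gamma(K-1,j^*-1),&K\geq3.
\end{cases}
\end{equation}
This is exactly the function $\underline{\underline{B_N}}(K,m)$ of \cite{GZT},
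written more compactly; Appendix~\ref{app:match} checks the identity.

\begin{theorem}[{\cite[Theorem 2]{GZT}}]\label{thm:main}
If $N,K\geq2$ and $m\in[1:N]$, then $B_N(K,m)\geq\Gamma(K,m)$.
\end{theorem}
\begin{proof}
By \eqref{eq:ends}, it suffices to prove $f_k(m)\geq\Gamma(k,m)$ for all $m$, by
induction on $k\in[1:K]$, and the case $k=1$ holds. Let $k\geq2$. Weights not
mentioned below are zero.

For $m=1$, Proposition~\ref{prop:weights} with $\lambda_1=1$ gives
$f_k(1)\geq1+f_{k-1}(1)$. For $m=N$, the weight $\lambda_N=1/N$ gives
$f_k(N)\geq1+f_{k-1}(N)/N$. These yield the values in \eqref{eq:boundary}.

For $m\in[2:N-1]$, the case $k=2$ is Proposition~\ref{prop:two}. If $k\geq3$,
take
\[
\lambda_j=\frac1j\quad(j\in[j^*:m]),\qquad
\lambda_{j^*-1}=\frac{R(j^*)}{N-j^*+1}.
\]
By the definition of $R$, \eqref{eq:budget} holds with equality, and
$R(j^*-1)<0\leq R(j^*)$ says precisely that $0\leq\lambda_{j^*-1}<1/(j^*-1)$.
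Proposition~\ref{prop:weights} and the induction hypothesis now give
$f_k(m)\geq\Gamma(k,m)$.
\end{proof}

\begin{example}
Let $(N,K)=(5,3)$ and $m=3$. From $\rho(2)=1/4$ and $\rho(3)=3/4$ we get
$f_2(2)\geq39/20$ and $f_2(3)\geq37/20$. The budget in \eqref{eq:budget} is $2$.
The weight $\lambda_3=1/3$ uses $2/3$ of it, and the rest allows
$\lambda_2=4/9$. Thus
\[
2\alpha+3\beta\geq1+\frac13\cdot\frac{37}{20}+\frac49\cdot\frac{39}{20}
=\frac{149}{60}.
\]
\end{example}

\begin{remark}
The induction stays within one code. It therefore does not need
\cite[Lemma 4]{GZT}, which compares a conditional entropy of the code with the
operational optimum $B_N$ of a system with fewer messages. The converses of
\cite{Tian} for $m=1$ and of \cite{SJ} for $m=N$ are obtained along the way.
\end{remark}

\subsection{The Parametrized Family}

The proof of Theorem~\ref{thm:main} did not use the family of bounds from which
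it was derived in \cite{GZT}. For completeness, we record that this family also
follows from Lemmas~\ref{lem:chain} and~\ref{lem:chord}.

Let $m\in[2:N-1]$. Consider numbers $c_j^n\geq0$, for $j\in[1:m]$ and
$n\in[0:N-j+1]$, with $\sum_nc_j^n=1$ for each $j$. Put $c_j^n=0$ for $j>m$, and
\begin{equation}\label{eq:d}
d_i=c_{i-1}^0+\sum_{j=2}^{i-1}c_j^{i-j}\Big(\frac1{i-j}-\frac1{i-1}\Big)
+\sum_{n=1}^{N-i+1}\frac{n-1}{n}c_i^n,\qquad i\in[2:N].
\end{equation}
Call the array $\bm{c}=(c_j^n)$ \emph{admissible for $m$} if
\begin{equation}\label{eq:tails}
\sum_{i=j}^N(N-i+1)d_i\geq\sum_{i=j}^m(N-i+1),\qquad j\in[2:m].
\end{equation}
Give $\widetilde B(k,m)$ the boundary values \eqref{eq:boundary}, and for
$k\geq1$ and $m\in[2:N-1]$ let
\begin{equation}\label{eq:family}
\widetilde B(k+1,m)=1+c_1^1k+\sum_{j=2}^m\sum_{n=1}^{N-j+1}
\frac{c_j^n}{j+n-1}\,\widetilde B(k,j+n-1).
\end{equation}
Since admissibility depends on $m$, an array is chosen for each pair $(k,m)$;
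the notation of \cite{GZT} leaves this dependence implicit.

\begin{theorem}[{\cite[Theorem 1]{GZT}}]\label{thm:family}
If $N,K\geq2$ and $m\in[1:N]$, then $B_N(K,m)\geq\widetilde B(K,m)$ for every
choice of admissible arrays, and hence for the best choice.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:family}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We gave a direct proof of the explicit bound of Guo, Zhou, and Tian on
$(N-m)\alpha+m\beta$. It also explains the two thresholds in their formula. For
$K\geq3$ the threshold marks where the budget \eqref{eq:budget} runs out, and
for $K=2$ it locates the maximum in \eqref{eq:rho}. The value of the bound is
unchanged, so the gap to the known code constructions remains.

\appendices

\section{Agreement with the Original Formulas}\label{app:match}

The boundary values \eqref{eq:boundary} are those of \cite{GZT}, so let
$m\in[2:N-1]$. Separating the term $i=m$ and shifting the index gives
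\[
R(j)=\frac{(N-m)(m-1)}{m}-\sum_{i=j+1}^m\frac{N-i+1}{i-1}.
\]
With this expression, our $j^*$ and our recursion for $K\geq3$ are the ones in
\cite{GZT}.

For $K=2$, put $C=(N-m)(N+m-1)$. The value given in \cite{GZT} is
\begin{equation}\label{eq:original}
1+\frac{m-J+1}{N}+\sum_{j=J}^{m-1}\frac{(m-j)(m+j-1)}{2j(j-1)N}
+\frac{1}{N-J+1}\Big(N-J-\frac{(m-J)(m+J-1)}{2(J-1)}\Big),
\end{equation}
with the threshold $J=\max\{2,\lceil N+\frac12-\sqrt{C+1/4}\,\rceil\}$.

In terms of $x=N-r\in[N-m+1:N-1]$, the ratio in \eqref{eq:rho} is
$\frac12(2N-1-x-C/x)$. Its change from $x-1$ to $x$ is non-negative exactly when
$x(x-1)\leq C$, and $x=N-m+1$ satisfies this condition. The maximum is therefore
attained at $x=\min\{N-1,\lfloor\frac12+\sqrt{C+1/4}\rfloor\}=N+1-J$, that is,
at $r=J-1$.

For this $r$, let $G=\frac12[m(m-1)-r(r-1)]=(N-r)\rho(m)$. Since
$(m-j)(m+j-1)=m(m-1)-j(j-1)$, the sum in \eqref{eq:original}, extended by its
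zero term $j=m$, telescopes to
$\frac1{2N}\big[m(m-1)(\frac1r-\frac1m)-(m-r)\big]$. Adding $(m-r)/N$ gives
$G/(rN)$. The last term of \eqref{eq:original} is $1-G/(r(N-r))$. Thus
\eqref{eq:original} equals
\[
2+\frac{G}{rN}-\frac{G}{r(N-r)}=2-\frac{G}{N(N-r)}=2-\frac{\rho(m)}{N}.
\]

\section{Proof of Theorem~\ref{thm:family}}\label{app:family}

Here the coefficients are part of the statement, and we average with them as in
\cite{GZT}; summation by parts takes the place of \cite[Lemma 5]{GZT}. The
boundary cases were settled in the proof of Theorem~\ref{thm:main}. By
\eqref{eq:ends} and induction, it remains to show that $f$ satisfies
\eqref{eq:family} with ``$\geq$'' in place of ``$=$''.

Put $g_j=a_j+s_j=s_{j-1}-b_j$. Lemma~\ref{lem:chain} reads
\[
f_{k+1}(m)\geq1+\sum_{j=1}^mg_j-\sum_{i=2}^ms_{i-1}.
\]
We have $g_j\geq s_j$ and $g_1=f_k(1)\geq k$, so $g_1\geq c_1^0s_1+c_1^1k$. For
$j\geq2$, $n\in[1:N-j+1]$, and $t=j+n-1$, Lemma~\ref{lem:chord} applied to the
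pair $(j-1,t)$ gives
\[
g_j\geq\frac{f_k(t)}{t}+\Big(\frac1n-\frac1t\Big)s_t+\frac{n-1}{n}s_{j-1}.
\]
For each $j\in[2:m]$, average these bounds with weights $c_j^n$, giving weight
$c_j^0$ to $g_j\geq s_j$. By \eqref{eq:d} and $s_N=0$, the result is the desired
inequality with the additional term $\sum_{i=2}^N(d_i-\mathbf{1}_{i\leq m})
s_{i-1}$ on its right side. Let $\sigma_1=0$ and $\sigma_i=s_{i-1}/(N-i+1)$ for
$i\in[2:N]$. The additional term equals
\[
\sum_{j=2}^N(\sigma_j-\sigma_{j-1})
\sum_{i=j}^N(N-i+1)(d_i-\mathbf{1}_{i\leq m}).
\]
The differences $\sigma_j-\sigma_{j-1}$ are non-negative by Han's inequality.
The inner sums are non-negative by \eqref{eq:tails} when $j\leq m$, and because
$d_i\geq0$ when $j>m$. The additional term can therefore be dropped.
\hfill$\square$

\end{document}
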